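# MULTISCALE NUCLEAR NORM MINIMIZATION FOR OUTPUT ERROR SYSTEM IDENTIFICATION WITH ARBITRARY INPUTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider estimating the noise-free output of a linear system of unknown order $r$, with $p$ inputs and $m$ outputs, from a single record of length $N$. The input is fixed and known, and the output noise is Gaussian with covariance at most $\sigma^2I$ for a known $\sigma$. From the input alone we construct, in polynomially many arithmetic operations, a regularizer that is a sum of $\mathcal O(\log N)$ nuclear norms. The resulting convex program has expected total squared error $\mathcal O(\sigma^2[mp+r(m+p)\log(2mN)\log(eN/r)])$. This holds for every input and every system, with no assumption on excitation, stability, gain, pole separation, or initial state. The bound is minimax optimal up to the two logarithms for persistently exciting inputs. For scalar systems with $r\ge2$, it is optimal up to one logarithm for every input. In contrast, for every scalar input, the usual Hankel nuclear norm program with horizon at most $2N/5$ has squared error at least a constant times $\sigma^2N^{1/3}$ on some second-order system, however it is tuned. The upper bound extends to realization and to frequency response data on arbitrary grids.

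**Key words.** nuclear norm, Hankel matrix, system identification, system realization, minimax estimation, rational Krylov space

**AMS subject classifications.** 90C25, 93B30, 93E12, 62C20, 41A20

## 1. Introduction.

Nuclear norm regularization is a standard convex approach to fitting low-order linear models. In output error identification, one observes an input $u=(u_0\ \cdots\ u_{N-1})\in\mathbb R^{p\times N}$ and a noisy output $\tilde y=y^\star+e\in\mathbb R^{m\times N}$. The output $y^\star$ is believed to be close to that of a system

$$x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t+Du_t,\qquad x_t\in\mathbb R^r. \tag{1.1}$$

Let $\mathcal Y_r(u)$ be the set of outputs of (1.1) as $A,B,C,D,x_0$ vary without restriction. Liu and Vandenberghe [16] and Fazel, Pong, Sun, and Tseng [8] estimate $y^\star$ by solving

$$\min_y\ \frac12\|y-\tilde y\|_F^2+\mu\|H_s(y)U_s^\perp\|_*. \tag{1.2}$$

Here $H_s(y)$ is the block Hankel matrix with $s$ block rows and blocks $y_{i+k}$, and the columns of $U_s^\perp$ are an orthonormal basis of the null space of $H_s(u)$. The matrix $H_s(y)U_s^\perp$ has rank at most $r$ whenever $y\in\mathcal Y_r(u)$.

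The work [8] gives efficient algorithms for (1.2) and closes by asking for theoretical guarantees for the nuclear norm heuristic. In this paper we address the statistical side of that question for input-output data. A system has about $mp+r(m+p)$ free parameters. We ask whether a convex program can achieve a squared error of about $\sigma^2$ per parameter, whatever the system and whatever input happened to be recorded.

### 1.1. Motivating applications.

*Input-output system identification.* Weighted and otherwise modified versions of (1.2) have been developed in [15, 26]. Guarantees for the Hankel nuclear norm are available for Gaussian measurements [7] and for repeated experiments with random inputs [24]. The atomic norm bounds of [22] depend on a stability radius. Finite-sample analyses of other methods, such as [1, 10, 21], use random inputs together with stability or conditioning hypotheses. The closest to our work is that of Lee [14], who obtains nearly optimal rates for Gaussian inputs by truncating Hankel matrices of geometrically increasing sizes. These works bound errors in the model, which is impossible without excitation. We bound the error in the output, which is the variable in (1.2) and is meaningful for every input.

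*System realization.* Without inputs, the problem is to denoise a sequence that satisfies an unknown linear recurrence. For scalar sequences with no restriction on the recurrence, the best tractable guarantee we know is due to Ostrovskii [17]. It is a squared error of order

$$\sigma^2\big(r\log(eN)+\log(1/\delta)\big)\log^2(er)\log(eN/r) \tag{1.3}$$

with probability $1-\delta$.

*Frequency domain identification.* Nuclear norms are also used to fit frequency response measurements [12, 23]. Such data often have very irregular grids and noise levels.

### 1.2. Our contributions.

We replace the matrix in (1.2) by $\mathcal O(\log N)$ matrices of the same kind. In each of them, the delays that form the rows of a Hankel matrix are replaced by rational filters whose poles are computed from the input. Suppose that $e$ is centered Gaussian with covariance at most $\sigma^2I$. With a regularization parameter depending only on $\sigma,m,p,N$, the resulting estimate satisfies

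$$\mathbf E\|\hat y-y^\star\|_F^2\le\min_{1\le r\le N}\Big\{\operatorname{dist}(y^\star,\mathcal Y_r(u))^2+c\,\sigma^2\Big[mp+r(m+p)\log(2mN)\log\frac{eN}{r}\Big]\Big\} \tag{1.4}$$

for all fixed $u$ and $y^\star$, where $c$ is an absolute constant. To our knowledge, no polynomial-time estimator was previously known to satisfy such a bound for all inputs and all systems. In the scalar case without inputs, our bound removes the factor $\log^2(er)$ from (1.3).

We also prove minimax lower bounds, and we show that (1.2) itself can miss the optimal rate by a power of $N$.

The main difficulty is that an arbitrary input can concentrate the relevant part of the noise in a few narrow frequency bands. The filters must resolve these bands, but adding poles changes where the noise is concentrated. We break this circularity with a monotone procedure that places poles at the centers of ideal hyperbolic triangles.

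The paper is organized as follows. Section 2 reduces the problem to rational regression on the unit circle. Section 3 constructs the regularizer. Section 4 contains the error bounds, and section 5 treats the other two applications. We conclude in section 6. Two proofs are deferred to Appendices A and B.

### 1.3. Notation.

We write $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_*$ for the spectral (or Euclidean), Frobenius, and nuclear norms, and $\langle X,Y\rangle=\operatorname{tr}(XY^*)$. Distances between matrices are in the Frobenius norm, and subdifferentials refer to $\operatorname{Re}\langle\cdot,\cdot\rangle$. The $i$th column of $Y$ is $Y_i$. Subspaces of $\mathbb C^N$ consist of row vectors, so projectors act from the right. The unit circle is $\mathbb T$. For finite multisets, $\Lambda+\Lambda'$ is the union and $|\Lambda|$ is the size, both counting multiplicity. The letters $c,c_1,c_2,\dots$ denote positive absolute constants, and $c$ may change from line to line.

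## 2. Basic problem formulations.

Fix a matrix $v\in\mathbb C^{q\times N}$, $q\ge1$, and nodes $z_1,\dots,z_N\in\mathbb T$, none of which is repeated more than $q$ times. Let $\mathcal S_r\subset\mathbb C^{m\times N}$ be the closure of the set of matrices with columns

$$Y_i=\big(D+C(z_iI-A)^{-1}B\big)v_i, \tag{2.1}$$

where $A,B,C,D$ are complex, and $A$ is $r\times r$ with no eigenvalue at a node. We observe $\tilde Y=Y^\star+W$. The real and imaginary parts of $W$ are jointly Gaussian and centered, and for some $\sigma>0$,

$$\mathbf E|\langle W,Y\rangle|^2\le\sigma^2\|Y\|_F^2\qquad\text{for all }Y\in\mathbb C^{m\times N}. \tag{2.2}$$

The time domain problem is a special case, because the transient can be treated as an extra input [19]. Let the $z_i$ be the $N$th roots of unity, put $Y_i=N^{-1/2}\sum_{t<N}y_tz_i^{-t}$, and define $U_i$ and $X_i$ in the same way. Then (1.1) gives

$$(z_iI-A)X_i=BU_i+N^{-1/2}(x_0-x_N)z_i,\qquad Y_i=CX_i+DU_i. \tag{2.3}$$

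If $A$ has no eigenvalue at a node, this has the form (2.1) with $q=p+1$ and $v_i=(U_i^T,z_i)^T$. Since $y$ is continuous in $A$, the unitary map $y\mapsto Y$ takes all of $\mathcal Y_r(u)$ into $\mathcal S_r$. It takes Gaussian noise with covariance at most $\sigma^2I$ to noise satisfying (2.2).

We identify a function on $\mathbb T$ with the row vector of its values at the nodes, and we multiply row vectors entrywise. For a finite multiset $\Lambda$ in the open unit disk, define

$$d_\Lambda(z)=\prod_{\lambda\in\Lambda}(z-\lambda)(1-\bar\lambda z),\qquad \mathcal R(\Lambda)=\{a/d_\Lambda:\ a\in\mathbb C[z],\ \deg a\le2|\Lambda|\}.$$

This space contains the constants, and $\mathcal R(\Lambda)\mathcal R(\Lambda')\subset\mathcal R(\Lambda+\Lambda')$. On $\mathbb T$ we have $d_\Lambda(z)=z^{|\Lambda|}\prod|z-\lambda|^2$, so $\mathcal R(\Lambda)$ is closed under complex conjugation there.

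Let $\mathcal V(\Lambda)\subset\mathbb C^N$ be spanned by the products of functions in $\mathcal R(\Lambda)$ with rows of $v$. This is a rational Krylov space [20]. It increases with $\Lambda$, and

$$\dim\mathcal V(\Lambda)\le q(2|\Lambda|+1). \tag{2.4}$$

The rank property behind (1.2) has the following counterpart.

**Lemma 2.1.** *Let $Y\in\mathcal S_r$, and let $\Pi$ be a projector that annihilates $\mathcal V(\Lambda)$. Then the vectors $(fw)\Pi$, where $f\in\mathcal R(\Lambda)$ and $w$ is a row of $Y$, span a space of dimension at most $r$.*

*Proof.* A rank bound is preserved under limits. We may therefore assume that $Y$ is given by (2.1) and that $d_\Lambda(A)$ is invertible. Write $d=d_\Lambda$ and $f=a/d$. The polynomial $a(z)d(x)-d(z)a(x)$ is divisible by $z-x$, so

$$F(z)=f(z)D+C\big(f(z)I-f(A)\big)(zI-A)^{-1}B$$

has entries in $\mathcal R(\Lambda)$. With $X_i=(z_iI-A)^{-1}Bv_i$, we have

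$$f(z_i)Y_i=Cf(A)X_i+F(z_i)v_i.$$

Hence every $(fw)\Pi$ lies in the row space of the $r\times N$ matrix $X\Pi$. $\square$

Our estimate $\hat Y$ is the unique solution of

$$\min_{Y\in\mathbb C^{m\times N}}\ \frac12\|Y-\tilde Y\|_F^2+\mu\,\Omega(Y),\qquad \Omega(Y)=\sum_{j=1}^J\|\mathcal M_j(Y)\|_*, \tag{2.5}$$

for linear maps $\mathcal M_j$ that we now construct from the nodes and $v$.

## 3. Algorithms.

### 3.1. Filter banks.

Let $b_\lambda(z)=(z-\lambda)/(1-\bar\lambda z)$ be the all-pass factor familiar from rational basis expansions [11], and put

$$k_\Lambda(z,z')=\prod_{\lambda\in\Lambda}\frac{1+\overline{b_\lambda(z)}\,b_\lambda(z')}{2}.$$

Expanding the product shows that $K_\Lambda=[k_\Lambda(z_i,z_{i'})]$ is an average of matrices $b^*b$, where each row vector $b$ is a product of some of the $b_\lambda$ and so belongs to $\mathcal R(\Lambda)$. Thus $K_\Lambda=\Phi^*\Phi$ for a matrix $\Phi$ with at most $N$ rows. We call $\Phi$ a *filter bank* for $\Lambda$. Its rows lie in the row space of $K_\Lambda$, and hence in $\mathcal R(\Lambda)$. Its columns are unit vectors, since $k_\Lambda(z,z)=1$ on $\mathbb T$.

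We need filter banks that spread out a given measure on the nodes, in the spirit of Forster's radial isotropic position [9]. We also need to keep the old poles when the measure grows.

Give the disk its hyperbolic metric of curvature $-1$, and let $P\subset\mathbb T$ be finite. A *gap* of $P$ is a component of $\mathbb T\setminus P$. A *center* of $P$ is the center of the circle inscribed in an ideal triangle with vertices in $P$. A *net* of $P$ is a set of centers with mutual distances at least $\log3$ that is maximal under inclusion. Any net of $P$ can be extended greedily to a net of any finite $P'\supset P$.

**Lemma 3.1.** *There is an absolute integer $\nu\ge1$ with the following property. Let $\Lambda$ consist of $\nu$ copies of a net of $P$. Then $|\Lambda|\le4\nu|P|$, and for every $z\in\mathbb T$,*

$$\sum_{G\text{ a gap of }P}\ \max_{z'\in\overline G}|k_\Lambda(z,z')|\le7.$$

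The proof is given in Appendix A.

### 3.2. Selection of the poles.

Let $J$ be the smallest positive integer with $q2^J\ge N$, and set $\kappa=2560\,\nu q$. Given multisets $\Lambda_1,\dots,\Lambda_J$, put $\Lambda_j=\emptyset$ for all other integers $j$. Define

$$\Gamma_l=\emptyset\quad(l\le-2),\qquad \Gamma_l=\Gamma_{l-1}+\sum_{|j-l|\le2}\Lambda_j\quad(l>-2),$$

and

$$E_l=\mathcal V(\Gamma_l)\quad(l<J),\qquad E_l=\mathbb C^N\quad(l\ge J). \tag{3.1}$$

These spaces increase with $l$. Let $\Pi_l$ be the orthogonal projector onto $E_l$, and define the *leverage measure*

$$\rho_l=\sum_{i=1}^N(\Pi_l)_{ii}\,\delta_{z_i}.$$

Its total mass is $\dim E_l$, and each of its atoms has mass at most $q$.

> **Pole selection.**
>
> **Step 0.** Input the nodes and $v$. Set $P_j=\Lambda_j=\emptyset$ for $j=1,\dots,J$.
>
> **Step 1.** Compute $\rho_1,\dots,\rho_J$. If $\rho_j(G)\le\kappa$ for every $j$ and every gap $G$ of $P_j$, stop.
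>
> **Step 2.** Choose $j$ and a gap $G$ of $P_j$ with $\rho_j(G)>\kappa$. Add to $P_j$ a node in $G$ such that each newly created gap has $\rho_j$-mass at least $\kappa/4$.
>
> **Step 3.** Extend the current net of $P_j$, and let $\Lambda_j$ consist of $\nu$ copies of the new net. Go to Step 1.

Step 2 can always be carried out. If $P_j$ is empty, any node will do. Otherwise, take the first point of $G$ at which the accumulated mass reaches $\kappa/2$. Each side then has mass at least $\kappa/2-q\ge\kappa/4$.

**Lemma 3.2.** *Pole selection stops after at most $NJ$ executions of Step 2. Throughout the procedure, $\dim E_l\le q2^l$ for all $l\ge0$.*

*Proof.* Each execution adds a new node to some $P_j$, which proves termination. We show by induction that

$$|\Lambda_j|\le2^j/160\qquad\text{for all }j. \tag{3.2}$$

Whenever (3.2) holds, we have $|\Gamma_l|\le5\sum_{j\le l+2}|\Lambda_j|\le2^l/4$. Since $|\Gamma_l|$ is an integer, $2|\Gamma_l|+1\le2^l$ for $l\ge0$. The dimension bound then follows from (2.4) and the choice of $J$.

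Suppose that (3.2) holds before an execution of Step 2 at level $j$. Poles are never removed, so $E_j$ and $\rho_j$ never decrease. After the insertion, all $|P_j|$ gaps of $P_j$ therefore have mass at least $\kappa/4$ under the measure just computed in Step 1. That measure has total mass at most $q2^j$. Hence $|P_j|\le4q2^j/\kappa$, and Lemma 3.1 gives

$$|\Lambda_j|\le16\nu q2^j/\kappa=2^j/160$$

after Step 3. $\square$

### 3.3. The regularizer.

From now on, all objects refer to the output of pole selection. Let $\Phi^{(j)}$ be a filter bank for $\Lambda_j$, and let $\mathcal T_j(Y)$ be the matrix with $i$th column $\Phi^{(j)}_i\otimes Y_i$. Its rows are the products of a row of $\Phi^{(j)}$ with a row of $Y$. The map $\mathcal T_j$ preserves inner products, because the columns of $\Phi^{(j)}$ are unit vectors. Define

$$\mathcal M_j(Y)=\mathcal T_j(Y)\,(\Pi_{j+1}-\Pi_{j-2}),\qquad j=1,\dots,J. \tag{3.3}$$

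The two factors play the roles of $H_s(y)$ and $U_s^\perp$ in (1.2). Write $Q_l=\Pi_l-\Pi_{l-1}$.

**Proposition 3.3.** *The maps (3.3) have the following properties.*

(a) *If $Y\in\mathcal S_r$ and $1\le r\le N$, then $\sum_j\operatorname{rank}\mathcal M_j(Y)\le r\log_2(32N/r)$.*

(b) *For every $Y$, we have $\sum_j\|\mathcal M_j(Y)\|_F^2\le5\|Y\|_F^2$.*

(c) *For every $W$, the matrices $Z_j=\mathcal T_j(WQ_j)$ satisfy $W=W\Pi_0+\sum_j\mathcal M_j^*(Z_j)$.*

(d) *If $W$ satisfies (2.2), then $\|\mathbf EZ_jZ_j^*\|\le14\kappa\sigma^2$ and $\|\mathbf EZ_j^*Z_j\|\le m\sigma^2$.*

*Proof.* For $|l-j|\le2$ we have

$$\mathcal R(\Lambda_j)E_{l-1}\subset E_l,\qquad \mathcal R(\Lambda_j)E_l^\perp\subset E_{l-1}^\perp. \tag{3.4}$$

The first inclusion follows from (3.1). The second follows from the first, since $\mathcal R(\Lambda_j)$ is closed under conjugation.

(a) The rows of $v$ lie in $E_{j-3}$, so $\mathcal V(\Lambda_j)\subset E_{j-2}$. Lemmas 2.1 and 3.2 give

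$$\operatorname{rank}\mathcal M_j(Y)\le\min\{r,q2^{j+1}\}.$$

The levels with $q2^{j+1}\le r$ contribute at most $2r$ in total. There are at most $\log_2(8N/r)$ other levels, because either $J=1$ or $q2^{J+1}<4N$.

(b) By (3.4) with $l=j-2$ and $l=j+2$, the map $\mathcal M_j$ vanishes on matrices with rows in $E_{j-3}$ or in $E_{j+2}^\perp$. Thus

$$\|\mathcal M_j(Y)\|_F^2\le\sum_{|l-j|\le2}\|YQ_l\|_F^2.$$

Summing over $j$ proves (b).

(c) The rows of $WQ_j$ lie in $E_j\cap E_{j-1}^\perp$. By (3.4), those of $Z_j$ lie in $E_{j+1}\cap E_{j-2}^\perp$. Consequently, for all $Y$,

$$\langle Z_j,\mathcal M_j(Y)\rangle=\langle\mathcal T_j(WQ_j),\mathcal T_j(Y)\rangle=\langle WQ_j,Y\rangle.$$

So $\mathcal M_j^*(Z_j)=WQ_j$. It remains to note that $\Pi_0+\sum_{j=1}^JQ_j=I$.

(d) By (2.2), for any complex linear map $\mathcal L$, the quantity $\mathbf E\|\mathcal L(W)\|^2$ is at most $\sigma^2$ times the squared Hilbert–Schmidt norm of $\mathcal L$. Write $\Phi=\Phi^{(j)}$, and let $\Delta$ be the diagonal part of $\Pi_j$. Split a unit vector $\alpha$ into blocks $\alpha_1,\dots,\alpha_m$, one for each row of $W$. Then

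$$\mathbf E\|\alpha^*Z_j\|^2\le\sigma^2\sum_{a=1}^m\sum_{i=1}^N|\alpha_a^*\Phi_i|^2(Q_j)_{ii}\le\sigma^2\|\Phi\Delta\Phi^*\|.$$

The last norm equals the spectral radius of $K_{\Lambda_j}\Delta$, which is at most the largest absolute row sum of that matrix. At termination, the closure of each gap of $P_j$ has mass at most $\kappa+2q\le2\kappa$. Lemma 3.1 now gives

$$\|\Phi\Delta\Phi^*\|\le\max_i\int|k_{\Lambda_j}(z_i,z')|\,d\rho_j(z')\le14\kappa.$$

Finally, for a unit column vector $\beta\in\mathbb C^N$,

$$\mathbf E\|Z_j\beta\|^2\le m\sigma^2\|Q_j\operatorname{diag}(\beta)\Phi^T\|_F^2\le m\sigma^2\sum_i|\beta_i|^2\|\Phi_i\|^2=m\sigma^2.\qquad\square$$

### 3.4. Solving the convex program.

Each pass of pole selection requires orthogonalization and a search through $\mathcal O(N^3)$ centers. The filter banks are obtained by pivoted Cholesky factorization. In exact arithmetic with square roots, the whole construction takes a number of operations polynomial in $N,m,q$.

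The dual of (2.5) is

$$\min\Big\{\frac12\Big\|\tilde Y-\sum_j\mathcal M_j^*(X_j)\Big\|_F^2:\ \|X_j\|\le\mu,\ j=1,\dots,J\Big\}.$$

The dual accelerated gradient projection method of [8] applies, with $J$ singular value decompositions per iteration. By Proposition 3.3(b), the gradient has Lipschitz constant at most $5$. Feasible points have squared norm at most $JN\mu^2$. Starting from zero, the objective error after $k$ iterations is therefore at most $10JN\mu^2/k^2$ [4, Theorem 4.4]. The objective is strongly convex in $Y=\tilde Y-\sum_j\mathcal M_j^*(X_j)$, so the corresponding primal iterate satisfies

$$\|Y^{k}-\hat Y\|_F^2\le20JN\mu^2/k^2.$$

Thus $\mathcal O(\sqrt{JN})$ iterations reach the statistical accuracy proved below, whatever the magnitude of the data.

## 4. System identification.

### 4.1. Error bounds.

Our main result is the following oracle inequality.

**Theorem 4.1.** *In the setting of section 2, let $Y^\star$ be any fixed matrix, and let $\hat Y$ solve (2.5) with*

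$$\mu^2\ge2\sigma^2(m+14\kappa)\log(8mN^2). \tag{4.1}$$

*Fix $1\le r\le N$, $Y^\circ\in\mathcal S_r$, and $\delta\in(0,1)$. With probability at least $1-\delta$,*

$$\|\hat Y-Y^\star\|_F^2\le\|Y^\circ-Y^\star\|_F^2+120\,\mu^2r\log_2\frac{32N}{r}+16\sigma^2mq+4\sigma^2\log\frac1\delta.$$

*The same bound holds for the expectation, with the last term replaced by $4\sigma^2$.*

*Proof.* We use the subgradient and concentration arguments of [5, 13, 18]. Put

$$\psi(W)=\operatorname{dist}\big(W,\mu\,\partial\Omega(Y^\circ)\big).$$

Optimality gives $\tilde Y-\hat Y\in\mu\,\partial\Omega(\hat Y)$. For any $g\in\mu\,\partial\Omega(Y^\circ)$, monotonicity of the subdifferential yields

$$2\operatorname{Re}\langle\hat Y-Y^\star,\hat Y-Y^\circ\rangle\le2\operatorname{Re}\langle W-g,\hat Y-Y^\circ\rangle\le\|W-g\|_F^2+\|\hat Y-Y^\circ\|_F^2.$$

The left side equals $\|\hat Y-Y^\star\|_F^2+\|\hat Y-Y^\circ\|_F^2-\|Y^\circ-Y^\star\|_F^2$. Hence

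$$\|\hat Y-Y^\star\|_F^2\le\|Y^\circ-Y^\star\|_F^2+\psi(W)^2. \tag{4.2}$$

A centered Gaussian $d_1\times d_2$ matrix $Z$ with $\|\mathbf EZZ^*\|\le\tau$ and $\|\mathbf EZ^*Z\|\le\tau$ satisfies

$$\mathbf P(\|Z\|\ge t)\le(d_1+d_2)e^{-t^2/(2\tau)};$$

see [25, Theorem 4.1.1]. For the matrices $Z_j$ of Proposition 3.3 we have $d_1+d_2\le2mN$, and there are $J\le N$ of them. By part (d) and (4.1), $\max_j\|Z_j\|\le\mu$ with probability at least $3/4$. Since $\dim E_0\le q$, Markov's inequality gives $\|W\Pi_0\|_F^2\le4\sigma^2mq$ with probability at least $3/4$.

Suppose that both events occur. Let $\mathcal M_j(Y^\circ)=U_j\Sigma_jV_j^*$ be a compact singular value decomposition, of rank $r_j$, and set

$$X_j=\mu U_jV_j^*+(I-U_jU_j^*)Z_j(I-V_jV_j^*).$$

Then $X_j/\mu$ is a subgradient of the nuclear norm at $\mathcal M_j(Y^\circ)$. Thus $g=\sum_j\mathcal M_j^*(X_j)$ belongs to $\mu\,\partial\Omega(Y^\circ)$. Moreover,

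$$Z_j-X_j=U_jU_j^*Z_j+(I-U_jU_j^*)Z_jV_jV_j^*-\mu U_jV_j^*.$$

Each term has Frobenius norm at most $\mu\sqrt{r_j}$, and the first two are orthogonal. So $\|Z_j-X_j\|_F^2\le6\mu^2r_j$. By Proposition 3.3(c),

$$W-g=W\Pi_0+\sum_j\mathcal M_j^*(Z_j-X_j).$$

Parts (a) and (b) now show that, with probability at least $1/2$,

$$\psi(W)\le R:=2\sigma\sqrt{mq}+\mu\sqrt{30\,r\log_2(32N/r)}.$$

By (2.2), $\psi(W)$ is a $\sigma$-Lipschitz function of a standard real Gaussian vector. Gaussian concentration about the median gives $\mathbf P(\psi(W)>R+\sigma t)\le e^{-t^2/2}$ for $t\ge0$. Therefore $\psi(W)^2\le2R^2+4\sigma^2\log(1/\delta)$ with probability at least $1-\delta$. Integrating gives $\mathbf E\psi(W)^2\le2R^2+4\sigma^2$. Substitution in (4.2) completes the proof. $\square$

**Corollary 4.2.** *Let $u$ and $y^\star$ be arbitrary and fixed, and let $e$ be centered Gaussian with covariance at most $\sigma^2I$. Transform the data as in (2.3), solve (2.5) with equality in (4.1), and let $\hat y$ be the real part of the inverse transform of $\hat Y$. Then (1.4) holds.*

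*Proof.* The transform is unitary, and taking the real part does not increase the error. Apply Theorem 4.1 with $q=p+1$, noting that $\mu^2\le c\sigma^2(m+p)\log(2mN)$. $\square$

*Remark 4.1.* Neither the regularizer nor $\mu$ depends on $r$. The noise may be correlated in an unknown way, provided that the bound $\sigma^2$ is known. The leading constant in (1.4) is one, so the result is also informative when the true system is of high order or is nonlinear.

### 4.2. Lower bounds.

In this subsection the entries of $e$ are independent $\mathcal N(0,\sigma^2)$ variables. Define

$$R_r(u)=\inf_{\hat y}\ \sup_{y^\star\in\mathcal Y_r(u)}\mathbf E\|\hat y-y^\star\|_F^2,$$

where the infimum is over all estimators, efficient or not.

**Proposition 4.3.** *Let $1\le r\le N$.*

(a) *If $H_{r+1}(u)$ has full row rank, then $R_r(u)\ge\frac13\sigma^2\big(mp+r(m+p)\big)$.*

(b) *If $r\ge2$, then $R_r(u)\ge c\sigma^2r\log(eN/r)$ for every $u$.*

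*Proof.* The minimax risk over a linear space of dimension $d$ is $\sigma^2d$. The set $\mathcal Y_r(u)$ contains the following three spaces:

- the sequences supported on $t<r$;
- the sequences $Du$;
- the sequences whose first output is $\sum_{k=0}^rg_k^Tu_{t-k}$, with $u_t=0$ for $t<0$, and whose other outputs vanish.

Under the rank hypothesis, their dimensions are $rm$, $mp$, and $(r+1)p$. This proves (a).

Each vector of the real orthonormal Fourier basis is a free response of order at most two. So $\mathcal Y_r(u)$ contains an isometric copy of the $k$-sparse vectors in $\mathbb R^N$, where $k=\lfloor r/2\rfloor$. The minimax risk over these vectors is at least $c\sigma^2k\log(eN/k)$ [6]. This proves (b). $\square$

In particular, when $m=p=1$ and $r\ge2$, our estimator is within a factor $\mathcal O(\log N)$ of the minimax risk for each individual input. The next result shows that (1.2) does not share this property.

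**Theorem 4.4.** *Let $m=p=1$. There are $c>0$ and numbers $\varepsilon_N\to0$ with the following property. For every input $u$ of length $N$ there is $y^\star\in\mathcal Y_2(u)$ such that, with probability at least $1-\varepsilon_N$, the solutions $\hat y_{s,\mu}$ of (1.2) satisfy*

$$\|\hat y_{s,\mu}-y^\star\|^2\ge c\sigma^2N^{1/3}\qquad\text{for all }1\le s\le2N/5\text{ and all }\mu\ge0.$$

The proof, given in Appendix B, uses a sinusoid of large amplitude. The conclusion holds simultaneously for all $s$ and $\mu$, so it covers data-dependent tuning. For large $N$, the range of $s$ includes the choice $s\approx N/3$ used in [8, eq. (4.4)]. On the same signal, Corollary 4.2 gives an expected squared error of $\mathcal O(\sigma^2\log^2N)$.

## 5. System realization and frequency response data.

In both corollaries below, we solve (2.5) with equality in (4.1), and $\delta\in(0,1)$ is arbitrary.

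**Corollary 5.1.** *Let $h_t=CA^tB\in\mathbb C^{m\times n}$ for $0\le t<L$, where $A$ is any $r\times r$ matrix and $1\le r\le nL$. Suppose that $(h_0\ \cdots\ h_{L-1})$ is observed in Gaussian noise satisfying (2.2). Then (2.5) yields estimates such that, with probability at least $1-\delta$,*

$$\sum_t\|\hat h_t-h_t\|_F^2\le c\sigma^2\Big[mn+r(m+n)\log(2mnL)\log\frac{enL}{r}+\log\frac1\delta\Big].$$

*Proof.* At an $L$th root of unity $z$ that is not an eigenvalue of $A$,

$$\sum_{t<L}h_tz^{-t}=zC(zI-A)^{-1}(I-A^L)B.$$

Use each such root $n$ times as a node, with the columns of $zI_n$ as directions. By continuity in $A$, the unitary Fourier transform of the sequence lies in $\mathcal S_r$, with $q=n$ and $N=nL$. Apply Theorem 4.1. $\square$

For $m=n=1$ the bound is $c\sigma^2[r\log(eN)\log(eN/r)+\log(1/\delta)]$, which improves on (1.3).

**Corollary 5.2.** *Let $G$ be a proper $m\times p$ transfer function of order at most $r$, where $1\le r\le pL$, with no pole at the distinct points $\zeta_1,\dots,\zeta_L\in\mathbb T$. Suppose that we observe $G(\zeta_k)+\sigma_kW^{(k)}$, where the $\sigma_k>0$ are known and the Gaussian matrix $(W^{(1)}\ \cdots\ W^{(L)})$ satisfies (2.2) with $\sigma=1$. Then (2.5) yields estimates such that, with probability at least $1-\delta$,*

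$$\sum_k\frac{\|\hat G_k-G(\zeta_k)\|_F^2}{\sigma_k^2}\le c\Big[mp+r(m+p)\log(2mpL)\log\frac{epL}{r}+\log\frac1\delta\Big].$$

*Proof.* Divide the $k$th observation by $\sigma_k$, and use $\zeta_k$ as a node $p$ times, with the columns of $\sigma_k^{-1}I_p$ as directions. Apply Theorem 4.1 with $q=p$ and $N=pL$. $\square$

This bound does not depend on the spacing of the frequencies or on the ratios of the noise levels.

## 6. Concluding remarks.

We have shown that a sum of nuclear norms adapted to the input estimates the output of any linear system with squared error $\sigma^2$ per parameter, up to logarithmic factors. The standard single-horizon program can lose a power of the record length.

Our guarantees concern the recorded trajectory, or the response at the measured frequencies. They do not assert that the estimate has order exactly $r$, and they do not bound errors in the state-space matrices. The absolute constants in the construction are large, and we have not studied its behavior in floating-point arithmetic.

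Two questions remain. One is whether the extra logarithm in the scalar case can be removed. The other concerns closed-loop data. There the input depends on the noise, and hence so does the regularizer, so Proposition 3.3(d) no longer applies.

## Appendix A. Proof of Lemma 3.1.

We use three facts of hyperbolic geometry [3]. An ideal triangle has inradius $\frac12\log3$. A disk of radius $t$ has area $2\pi(\cosh t-1)$. An ideal polygon with $n$ vertices has area $\pi(n-2)$.

If $|P|\le2$, the net is empty. Otherwise, the open inscribed disks centered at the points of the net are disjoint and lie in the ideal polygon spanned by $P$. Each has area $2\pi(2/\sqrt3-1)>\pi/4$. Hence the net has at most $4|P|$ points, which proves the first assertion.

For the second assertion we may assume that $|P|>7$, since $|k_\Lambda|\le1$. Map the disk conformally onto the upper half-plane so that $z$ goes to $\infty$. Centers and nets are preserved. If $\lambda$ goes to $w$, then $b_\lambda$ becomes $(x-w)/(x-\bar w)$, up to a unimodular constant. Thus, if $z'$ goes to $x\in\mathbb R$,

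$$|k_\Lambda(z,z')|=\prod_{w\text{ in the net}}\chi_w(x)^\nu,\qquad \chi_w(x)=\frac{|x-\operatorname{Re}w|}{|x-w|}\le1.$$

Let $P'$ be the set of finite points in the image of $P$, and let $I_0$ be its convex hull. Call a closed interval $I$ *admissible* if its endpoints belong to $P'$ and its length satisfies $0<|I|\le|I_0|/3$.

Let $I$ be admissible. One endpoint of $I_0$ is at distance at least $|I|$ from $I$. Consider the ideal triangle formed by this point and the endpoints of $I$. After an affine map taking $I$ to $[0,1]$, the third vertex lies in

$$(-\infty,-1]\cup[2,\infty)\cup\{\infty\}.$$

This is a compact subset of the extended line that avoids $0$ and $1$. The center of the triangle therefore lies in a fixed compact subset of the half-plane. By maximality, some point $w_I$ of the net is within distance $\log3$ of this center. Hence there is an absolute integer $c_1\ge2$ such that

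$$\operatorname{Im}w_I\ge|I|/c_1,\qquad |x-w_I|\le c_1|I|\quad(x\in I). \tag{A.1}$$

In particular, $\operatorname{Im}w_I\le c_1|I|$, and $\chi_{w_I}\le\theta:=(1-c_1^{-4})^{1/2}<1$ on $I$. Put $n=2c_1^2$, and choose $\nu$ so that $2n\theta^\nu\le1$.

Define

$$S(I)=\sum_{\text{gaps }G\subset I}\ \max_{x\in\overline G}\ \prod_{w:\ \operatorname{Im}w\le c_1|I|}\chi_w(x)^\nu.$$

We claim that $S(I)\le1$ for every admissible $I$. There are finitely many such intervals, so we may use induction on their length.

Cut $I$ into $n$ equal closed parts. For each part containing at least two points of $P'$, let $I'$ be the convex hull of those points. Each $I'$ is admissible and shorter than $I$. A gap in $I$ either lies in some $I'$ or contains one of the $n-1$ cutting points. Also, by (A.1),

$$c_1|I'|\le\frac{|I|}{2c_1}<\operatorname{Im}w_I.$$

So the factor belonging to $w_I$ occurs in $S(I)$ but in none of the $S(I')$. It follows that

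$$S(I)\le\theta^\nu\Big(n-1+\sum_{I'}S(I')\Big)\le2n\theta^\nu\le1,$$

which proves the claim.

Finally, cut $I_0$ into three equal parts and form the convex hulls in the same way. This gives at most three admissible intervals, whose gaps contribute at most $3$ to the sum in the lemma. At most two gaps contain a cutting point, and at most two lie outside $I_0$. The total is at most $7$. $\square$

## Appendix B. Proof of Theorem 4.4.

By scaling, assume that $\sigma=1$. We may also assume that $N$ is large. Write $\Omega_s(y)=\|H_s(y)U_s^\perp\|_*$, and note that $\Omega_s(y)\le\sqrt s\,\|H_s(y)\|_F\le s\|y\|$.

*Choice of the signal.* Let $S=\lfloor2N/5\rfloor$ and $n=N-S+1\ge3N/5$. Let $\Pi$ be the real orthogonal projector onto the row space of $H_S(u)$, and put $a(\omega)=(e^{\mathrm i\omega k})_{0\le k<n}$. The average of $\|a(\omega)\Pi\|^2$ over $[0,2\pi]$ equals $\operatorname{rank}\Pi\le2n/3$. The frequencies with $|\cos\omega|\le\cos(\pi/20)$ make up nine tenths of this interval. For one of them, therefore, $b=a(\omega)(I-\Pi)$ satisfies

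$$\|b\|^2\ge7n/27\ge N/7.$$

Let $y^\circ_t=\cos(\omega t+\varphi)$. Row $k$ of $H_S(y^\circ)(I-\Pi)$, counted from $k=0$, has squared norm

$$\tfrac12\|b\|^2+\tfrac12\operatorname{Re}\big(e^{2\mathrm i(\omega k+\varphi)}bb^T\big).$$

Choose $\varphi$ so that this is at least $\frac12\|b\|^2$ for $k=0$. For any two consecutive rows, the sum is at least $(1-|\cos\omega|)\|b\|^2$. Hence the first $s$ rows have total squared norm at least $csN$, for every $1\le s\le S$.

Truncation to $n$ columns takes the row space of $H_s(u)$ into that of $H_S(u)$, and it cannot increase distances. So $\|H_s(y^\circ)U_s^\perp\|_F^2\ge csN$. The unit vector $h=y^\circ/\|y^\circ\|$ thus satisfies

$$\Omega_s(h)\ge c_2\sqrt s\qquad(1\le s\le S). \tag{B.1}$$

We take $y^\star=N^3h$, which belongs to $\mathcal Y_2(u)$.

*The noise.* Put $R=c_3N^{1/3}$, with $c_3$ to be chosen, and let $T=\lceil16R\rceil$. With probability tending to one, uniformly in $u$,

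$$N/4\le\|e\|^2\le4N,\qquad \sum_{t<T}e_t^2\ge T/4,\qquad |\langle e,h\rangle|\le\sqrt R. \tag{B.2}$$

Assume (B.2), and suppose that some $\hat y=\hat y_{s,\mu}$ satisfies $\|\hat y-y^\star\|^2\le R$. We derive a contradiction. By optimality,

$$g:=e-(\hat y-y^\star)\in\mu\,\partial\Omega_s(\hat y).$$

*A lower bound on $\mu^2s$.* The entries of $g$ are $\mu$ times the antidiagonal sums of a matrix with $s$ rows and spectral norm at most one. Each row of that matrix has norm at most one, and its first $T$ antidiagonals meet at most $T$ rows. The Cauchy–Schwarz inequality gives

$$\|g\|\le\mu s,\qquad\Big(\sum_{t<T}g_t^2\Big)^{1/2}\le\mu T.$$

By (B.2), the two left sides are at least $\sqrt N/4$ and $\sqrt T/4$, respectively. Multiplying the resulting inequalities, we obtain

$$\mu^2s\ge\frac1{16}\sqrt{N/T}. \tag{B.3}$$

*An upper bound on $\mu^2s$.* The unit vector $\hat h=\hat y/\|\hat y\|$ satisfies $\|\hat h-h\|\le2\sqrt R/N^3\le N^{-2}$. By (B.1), $\Omega_s(\hat h)\ge c_2\sqrt s/2$. Since $\Omega_s$ is positively homogeneous,

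$$\mu\,\Omega_s(\hat h)=\langle g,\hat h\rangle\le|\langle e,h\rangle|+N^{-2}\|e\|+\sqrt R\le3\sqrt R.$$

Therefore

$$\mu^2s\le36R/c_2^2. \tag{B.4}$$

As $T\le17R$, inequalities (B.3) and (B.4) imply $R^{3/2}\ge c_4\sqrt N$, where $c_4$ depends only on $c_2$. This is false if $c_3<c_4^{2/3}$. $\square$
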